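# The Price of Luck in Egalitarian Bandit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In the EgalMAB problem of Lim, Tan and Soh, $U$ users are assigned distinct arms out of $K$ in each of $T$ rounds, and fairness is measured by the smallest *expected* cumulative reward. We study the rewards that the users actually receive. On every unit-variance Gaussian instance and at every horizon, the poorest user must fall short of the fair share by an explicit amount, the *price of luck*, even if the means are known. When $K=U$, giving empirically better arms to poorer users attains this price up to a universal constant. That rule is within a universal constant of the best policy that knows the means, on every such instance, at every horizon and at every point of the Lorenz curve. When $K>U$, a UCB-based policy pays, up to a universal constant, the price of luck plus a $1/U$ share of the usual cost of exploration. In particular, the minimax regret of the poorest user is $\Theta\big(\sqrt{T(K/U+\ln U)}\big)$ for $T\ge K/U$.

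## 1 Introduction

Multi-armed bandit (MAB) policies often decide who gets which resource. Lim et al. (2024) model this as EgalMAB: an agent repeatedly assigns $U$ users to distinct arms with unknown reward distributions. Their examples are users who share cloud machines and passengers who share drivers. The aim is that the user with the worst total experience should not end up far behind the others.

Their formal objective is $\min_u \mathbb E[S_{u,T}]$, where $S_{u,T}$ is the cumulative reward of user $u$. This objective does not see how far behind anyone ends up. Any policy equalizes the expectations if the users are relabelled at random before the first round. Round-robin assignment, as in their policy EgalUCB, also equalizes the means of the arms received, but it lets the noise accumulate. On every Gaussian instance, it leaves the poorest user behind the average by order $\sqrt{T\ln U}$.

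An agent can do better by giving good arms to users who have been unlucky. However, good arms are scarce, they may be barely better than the rest, and the agent must learn which they are. This leads to our question:

> *How well can the worst-off users be protected from bad luck, and how much of that protection is lost when the arms are unknown?*

We define the problem in Section 3 and give two policies in Section 4. Section 5 shows that the answer is governed by

$$
\min_{\lambda\ge0}\Big\{\lambda T+\sum_{k=1,2,4,\dots;\ k\le U/2}\frac1{\lambda+g_k}\Big\},
$$

where $g_k$ is the average mean of the best $k$ arms minus that of the best $U$ arms. Up to universal constants, this quantity is a lower bound for Gaussian rewards even when the means are known. It is attained without that knowledge when $K=U$, and with an additive exploration term when $K>U$. The same holds for the average of the $m$ poorest users. Section 6 contains the analysis, and the lemmas are proved in Appendices A and B.

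## 2 Related Works

**MAB with Multiple Plays.** The total regret of playing $U$ arms per round is well understood, both asymptotically (Anantharam et al., 1987) and in finite time (Kveton et al., 2014; Lattimore et al., 2018). Our rule for selecting arms adapts the indices of Lai (1987) and of MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). The rates for total regret are not new.

**Fairness in MAB.** Agrawal and Devanur (2014) obtain $\tilde O(\sqrt T)$ regret for concave objectives. Busa-Fekete et al. (2017) and Pardeshi et al. (2026) study Gini and other welfare functions. Harada et al. (2025) maximize the expected minimum of realized utilities for heterogeneous users, with $\tilde O(\sqrt T)$ regret against a non-adaptive benchmark. Closest in motivation are Ben-Porat et al. (2025). In a model with sequential arrivals, they show that realized envy can be kept bounded in $T$ by nudging the arrival order. None of these works determines the optimal shortfall as a function of the means and the number of users.

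**Rank-Based Control and Load Balancing.** Helping the laggard is a classical idea (Aldous, 2002; McKean and Shepp, 2006; Tang and Tsai, 2018). For Brownian particles with rank-dependent drifts, Pal and Pitman (2008) show that the stationary spacings are independent exponentials. In our notation, the laggard then trails the average by $\sum_{k<U}(1-k/U)/(2kg_k)$ in expectation. Up to constants, this is our formula at $T=\infty$. Peres et al. (2015) and Los et al. (2023) prove logarithmic gap bounds for balls-into-bins processes with a given bias. We borrow from Peres et al. the use of one potential for each tail. Our potentials are optimized certainty equivalents (Ben-Tal and Teboulle, 2007), with a curvature fitted to the instance. Our results add a characterization for all horizons and mean profiles, a lower bound against all policies, and unknown drifts.

## 3 Ex-Post EgalMAB Problem

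**Environment.** There are $K$ arms and $2\le U\le K$ users. Each arm has an i.i.d. sequence of rewards, independent of the other arms. The means satisfy $1\ge\mu_1\ge\dots\ge\mu_K\ge0$, and the centred rewards are 1-subgaussian. An instance is *Gaussian* if arm $a$ has law $\mathcal N(\mu_a,1)$ for every $a$.

**Agent Policy.** In round $t$, the agent selects a set $A_t$ of $U$ arms and assigns them bijectively to the users, possibly at random. It observes the reward $X_{u,t}$ of each user. Let $S_{u,t}=\sum_{s\le t}X_{u,s}$ and $S_t=(S_{u,t})_u$. An *oracle* is a policy that may also depend on the instance and on $T$.

**Egalitarian Objective.** Let $\bar\mu=(\mu_1+\dots+\mu_U)/U$, and let $S_T^{(m)}$ be the average of the $m$ smallest coordinates of $S_T$. Define

$$
R_T^{(m)}=T\bar\mu-\mathbb E\big[S_T^{(m)}\big],\qquad 1\le m\le U .
$$

Thus $R_T^{(1)}$ is the regret of whichever user ends up poorest, and $R_T^{(U)}\ge0$ is the total regret divided by $U$. The regret of Lim et al. lies between these two. The whole sequence describes the expected generalized Lorenz curve of the rewards.

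Throughout, $h=\lfloor U/2\rfloor$, $\ln_+=\max\{\ln,0\}$ and $1/0=\infty$. The letters $C,c$ denote positive **universal** constants, which may change from line to line, and $\asymp$ means equality up to such constants.

## 4 PoorestFirst and LevelUCB Policies

Neither policy uses $T$, $m$ or the means. Ties are broken by any fixed rule.

**Algorithm 1: PoorestFirst (for $K=U$).** Assign arbitrarily in round 1. In each later round, give the arm with the $i$-th highest empirical mean to the $i$-th poorest user, for every $i$.

When $K>U$, some selected arms are still being explored, and the poorest users should not bear most of that cost. The second policy therefore ranks only the arms that it knows well. Let $\beta(n,s)=\sqrt{12\ln_+(s/n)/n}$. Epoch $\ell\ge0$ consists of rounds $2^\ell,\dots,2^{\ell+1}-1$.

**Algorithm 2: LevelUCB($\kappa$).** In round $t$:

1. *Select.* An arm $a$ with $n$ earlier plays has index $I_a(t)$ equal to its empirical mean plus $\beta(n,t/\kappa)$. The index is $\infty$ if $n=0$. Let $A_t$ consist of the $U$ arms of highest index.
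2. *Score.* Call an arm a *veteran* if it was played in at least half of the rounds of the previous epoch. A veteran's *premium* is the positive part of the difference between its average reward in that epoch and the average of all rewards in that epoch. Other arms have premium zero. There are no veterans in round 1.
3. *Assign.* Let $f$ be the smaller of $h$ and the number of arms in $A_t$ with positive premium. For $i\le f$, give the selected arm with the $i$-th highest premium to the $i$-th poorest user. Assign the rest of $A_t$ to the remaining users uniformly at random.

## 5 Main Results

Let $G_0=0$, and for $1\le k\le U$ let

$$
G_k=\sum_{i\le k}(\mu_i-\bar\mu),\qquad g_k=G_k/k,\qquad g=g_h .
$$

No group of $k$ users can receive an average mean reward above $\bar\mu+g_k$ in a round. For $1\le m\le h$, put $J=\lfloor\log_2(U/m)\rfloor$. For $1\le j\le J$, put $k_j=m2^{J-j}$ and $\gamma_j=g_{k_j}$. The **price of luck** is

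$$
L=L_T^{(m)}=\min_{\lambda\ge0}\Big\{\lambda T+\sum_{j=1}^J\frac1{\lambda+\gamma_j}\Big\}.\tag{1}
$$

Theorems 1–4 hold for every $T\ge1$ and every $1\le m\le h$.

**Theorem 1 (Full-Load Upper Bound).** If $K=U$, then PoorestFirst satisfies $R_T^{(m)}\le CL$.

**Theorem 2 (Problem-Dependent Upper Bound).** Suppose $K>U$ and $\mu_U>\mu_{U+1}$. Let $\Delta_a=\mu_a-\mu_{U+1}$ for $a\le U$, and $\Delta_a=\mu_U-\mu_a$ for $a>U$. Then LevelUCB(1) satisfies

$$
R_T^{(m)}\le C(L+\mathcal E_T),\qquad \mathcal E_T=\frac1U\Big(\sum_{a>U}\frac{\ln(eT)}{\Delta_a}+\sum_{a\le U}\frac1{\Delta_a}\Big).
$$

**Theorem 3 (Gap-Free Upper Bound).** LevelUCB($K/U$) satisfies $R_T^{(m)}\le C\big(L+\sqrt{TK/U}\big)$.

**Theorem 4 (Policy-Independent Lower Bound).** On every Gaussian instance, every oracle satisfies $R_T^{(m)}\ge cL$. On any instance whose arms all have mean absolute deviation at least $v$, every oracle satisfies $R_T^{(m)}\ge v^2L/8192-vJ/64$.

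At full load, ignorance of the means therefore costs only a constant factor.

**Corollary 5 (Instance Optimality).** Let $K=U$. For every Gaussian instance, every $T$, every $1\le m\le U$ and every oracle $\pi$,

$$
R_T^{(m)}(\text{PoorestFirst})\le C\,R_T^{(m)}(\pi).
$$

A generalized Gini welfare function is a convex combination of the averages $S_T^{(m)}$. The same comparison thus holds for the regret in every such welfare function.

**Corollary 6 (Minimax Regret).** For $T\ge K/U$ and $m\le h$, the minimax value of $R_T^{(m)}$ is of order $\sqrt{T\,(K/U+\ln(U/m))}$.

Evaluating (1) gives the following examples.

| Means of the best $U$ arms | Order of $L_T^{(1)}$ |
|---|---|
| All equal | $\sqrt{T\ln U}$ |
| Evenly spaced over an interval of length $w$ | $\min\{\sqrt{T\ln U},\ (\ln U)/w\}$ |
| One arm ahead by $w$, the others equal | $\min\big\{U/w,\ \sqrt{T\ln(2+\min\{U,\,U/(w\sqrt T)\})}\big\}$ |

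For comparison, run EgalUCB on a Gaussian instance with $U$ dividing $T$. All users receive the same total of means, and their noise totals are independent $\mathcal N(0,T)$ variables. Hence $R_T^{(1)}\ge c\sqrt{T\ln U}$. Under the assumption of Theorem 2, LevelUCB(1) has regret logarithmic in $T$ unless the best $U$ means coincide. In that case Theorem 4 rules out any improvement in order. The coefficient of $\ln T$ in Theorem 2 matches, up to a constant, the Gaussian lower bound of Anantharam et al. (1987) divided by $U$.

## 6 Regret Analysis

From now on, $\lambda$ denotes the minimizer in (1). We first record some elementary facts.

The sequence $G_k$ is concave and $G_0=G_U=0$. So $g_k$ is nonincreasing and $\gamma_j$ is nondecreasing. We also have $U/2^{j+1}<k_j\le U/2^j$. Concavity gives $G_h\ge G_{k_1}/2$, and hence $g\le\gamma_1\le4g$. Keeping only the term $j=1$ in (1) gives the first two bounds below, and setting all $\gamma_j$ to zero gives the third:

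$$
L\ge1,\qquad \min\{\sqrt T,1/g\}\le5L,\qquad L\le2\sqrt{TJ}.\tag{2}
$$

If random variables $V_t\ge0$ satisfy $\mathbb E V_t^4\le A^4/t^2$, then for $y\ge0$,

$$
\sum_{t\le T}\mathbb E(V_t-y)_+\le4\min\{A\sqrt T,\ A^2/y\}.\tag{3}
$$

To see this, use $(V-y)_+\le\min\{V,V^4/y^3\}$ and split the sum at $t=A^2/y^2$. By (2), the sum in (3) is at most $CL$ whenever $A\le C$ and $y\ge cg$.

### 6.1 Full-Load Upper Bound

Let $\mathcal F_t$ be the history before round $t$ together with $A_t$. Put $b_{u,t}=\mathbb E[X_{u,t}\mid\mathcal F_t]$ and $\bar b_t=U^{-1}\sum_{a\in A_t}\mu_a$. Let $B_{k,t}$ be the sum of $b_{u,t}-\bar b_t$ over the $k$ users who are poorest before round $t$. Define

$$
\tilde G_k=G_k\quad(k\le h),\qquad \tilde G_k=(U-k)g/2\quad(k>h).
$$

Since $h/(U-h)\ge1/2$, concavity gives $\tilde G_k\le G_k$.

The central lemma says that a constant fraction of the ideal help for the poor suffices, and that errors cost only additively. It holds for all $K\ge U$.

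**Lemma 7 (Equalization).** Suppose that there are $\mathcal F_t$-measurable $\eta_t\ge0$ such that

$$
B_{k,t}\ge\tilde G_k/4-\eta_t(k+m)\qquad(0\le k\le U,\ t\le T).\tag{4}
$$

Then $R_T^{(m)}\le R_T^{(U)}+CL+4\sum_{t\le T}\mathbb E\eta_t$.

Condition (4) always holds with $\eta_t=2$, and we use this for $t=1$.

The next lemma bounds the cost of estimation errors by the price of luck itself. For each $t\ge2$, fix a deterministic window of $n\ge t/4$ consecutive rounds before $t$. Let $M_a$ be the sum of the centred rewards of arm $a$ in the window. Let $E_k$ be the sum of the $k$ largest values of $|M_a|/n$, and put

$$
\zeta_t=\max_{1\le k\le h}\frac{(48E_k-G_k)_+}{k+m}.
$$

**Lemma 8 (Ranking Errors).** Under every policy and for every $K\ge U$, we have $\sum_{t=2}^T\mathbb E\zeta_t\le CL$.

*Proof of Theorem 1.* Take all $t-1$ past rounds as the window, so that $\epsilon_a=|M_a|/(t-1)$ is the estimation error of arm $a$. The empirical and true top-$k$ sets differ by at most $\min\{k,U-k\}$ swaps. Therefore

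$$
B_{k,t}\ge G_k-2E_{\min\{k,U-k\}}.
$$

For $k\le h$, we have $2E_k\le(G_k+\zeta_t(k+m))/24$. For $k>h$, we have $2E_{U-k}\le\tilde G_k/2+2\sum_a(\epsilon_a-g/8)_+$ and $k\ge U/2$. So (4) holds with

$$
\eta_t=\zeta_t+\frac4U\sum_a(\epsilon_a-g/8)_+ .
$$

Lemma 8 and (3) give $\sum_t\mathbb E\eta_t\le CL$. Since $R_T^{(U)}=0$, Lemma 7 completes the proof. ∎

### 6.2 Problem-Dependent and Gap-Free Upper Bounds

Let $r_t=\bar\mu-\bar b_t\ge0$, so that $R_T^{(U)}=\sum_t\mathbb Er_t$. Omitting a very good arm may cost little per user and yet remove the only means of helping the poor. We measure such omissions by

$$
q_t=\Big(\max_{1\le k\le h}\frac1k\sum_{i\le k}(\mu_i-\bar\mu)_+\mathbb I\{i\notin A_t\}-\frac g{12}\Big)_+,\qquad Q_T=\sum_{t\le T}\mathbb Eq_t .
$$

**Lemma 9 (Assignment).** Combined with any rule for selecting $A_t$, steps 2 and 3 of Algorithm 2 give $R_T^{(m)}\le C(L+R_T^{(U)}+Q_T)$.

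**Lemma 10 (Selection).** With $\kappa=K/U$, step 1 gives $R_T^{(U)}+Q_T\le C\sqrt{TK/U}$. With $\kappa=1$ and the assumptions of Theorem 2, it gives $R_T^{(U)}+Q_T\le C(L+\mathcal E_T)$.

*Proof of Theorems 2 and 3.* Insert Lemma 10 into Lemma 9. ∎

### 6.3 Policy-Independent Lower Bound

We find unlucky users through a knockout tournament. Stage $j$ lasts $n_j$ rounds and reduces $2k_j$ users to $k_j$, tending to keep those who had bad luck. The survivors lose order $\sqrt{n_j}$ to noise, while the agent can repay at most $n_j\gamma_j$.

**Lemma 11 (Tournament).** Suppose that all arms have mean absolute deviation at least $v$. For every oracle and all integers $n_j\ge0$ with $\sum_jn_j\le T$,

$$
R_T^{(m)}\ge\sum_{j=1}^J\Big(\frac{v\sqrt{n_j}}{32}-n_j\gamma_j\Big).
$$

**Lemma 12 (Final Rounds).** On a Gaussian instance, every oracle has $R_T^{(m)}\ge c\min\{\sqrt{TJ},J\}$.

**Lemma 13 (Exploration).** If $K\ge8U$ and $T\ge K/U$, every policy that is not given the instance has $R_T^{(U)}\ge c\sqrt{TK/U}$ on some Gaussian instance.

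The rate in Lemma 13 is known (Lattimore et al., 2018). We include a proof for Gaussian rewards.

*Proof of Theorem 4.* Optimality of $\lambda$ gives $\sum_j(\lambda+\gamma_j)^{-2}\le T$, with equality if $\lambda>0$. Hence $\lambda T\le\sum_j(\lambda+\gamma_j)^{-1}$, and this last sum is at least $L/2$.

Put $b=v/32\le1$ and $n_j=\lfloor b^2/(4(\lambda+\gamma_j)^2)\rfloor$. Then $\sum_jn_j\le T$ and $\sqrt{n_j}\,\gamma_j\le b/2$. Lemma 11 gives

$$
R_T^{(m)}\ge\frac b2\sum_j\sqrt{n_j}\ge\frac b2\sum_j\Big(\frac b{2(\lambda+\gamma_j)}-1\Big)\ge\frac{b^2L}8-\frac{bJ}2 .
$$

This is the second claim. For Gaussian rewards, it gives $L\le C(R_T^{(m)}+J)$. If $T\ge J$, then $J\le CR_T^{(m)}$ by Lemma 12. If $T<J$, then $L\le2\sqrt{TJ}\le CR_T^{(m)}$ by (2) and Lemma 12. ∎

*Proof of Corollary 5.* For $m\le h$, combine Theorems 1 and 4. For $m=U$, both sides vanish. For $h<m<U$, replace every reward $X$ by $1-X$. This gives another Gaussian instance and maps PoorestFirst to itself, with ties broken in reverse. Since $K=U$, the expected total reward is $UT\bar\mu$ under every policy. So $mR_T^{(m)}$ in the original instance equals $(U-m)R_T^{(U-m)}$ in the reflected one. As $U-m\le h$, the first case applies. ∎

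*Proof of Corollary 6.* Note that $J\asymp\ln(U/m)$. Theorem 3 and (2) give the upper bound. Theorem 4 with equal means gives the lower bound $c\sqrt{TJ}$, which suffices if $K<8U$. Otherwise, also use Lemma 13 and $R_T^{(m)}\ge R_T^{(U)}$. ∎

## 7 Discussion

We have determined, up to universal constants, how far behind the fair share the poorest users must fall, and shown that simple learning policies attain this limit apart from the cost of exploration. We did not optimize the constants. Two questions remain.

**Unequal variances.** The upper bounds hold for all 1-subgaussian rewards, but they need not be tight when some arms are nearly deterministic. Such arms can shelter poor users, so a general characterization must involve the variances.

**Exploration.** For $K>U$, our exploration terms are optimal in the usual minimax and asymptotic senses, not on every instance at every horizon. Theorems 2 and 3 also use different values of $\kappa$. By Lemma 9, any better selection rule would improve the ex-post guarantee, provided that it also controls $Q_T$.

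## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- D. Aldous. "Up the river" game story. Unpublished note, 2002.
- V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*, 1987.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- O. Ben-Porat, Y. Gafni and O. Markovetzki. Envious explore and exploit. arXiv:2502.12798, 2025.
- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.
- R. Busa-Fekete, B. Szörényi, P. Weng and S. Mannor. Multi-objective bandits: optimizing the generalized Gini index. *ICML*, 2017.
- R. Degenne and V. Perchet. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
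- T. Harada, S. Ito and H. Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson. Matroid bandits. *UAI*, 2014.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- T. Lattimore, B. Kveton, S. Li and C. Szepesvári. TopRank: a practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- E. Lim, V. Y. F. Tan and H. Soh. Stochastic bandits for egalitarian assignment. arXiv:2410.05856, 2024.
- D. Los, T. Sauerwald and J. Sylvester. Mean-biased processes for balanced allocations. arXiv:2308.05087, 2023.
- H. P. McKean and L. A. Shepp. The advantage of capitalism vs. socialism depends on the criterion. *J. Math. Sci.*, 2006.
- S. Pal and J. Pitman. One-dimensional Brownian particle systems with rank-dependent drifts. *Ann. Appl. Probab.*, 2008.
- K. Pardeshi, S. Foubert and A. Singh. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.
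- Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 2015.
- W. Tang and L.-C. Tsai. Optimal surviving strategy for drifted Brownian motions with absorption. *Ann. Probab.*, 2018.

## Appendix A: Proofs of Upper Bounds

### A.1 Proof of Lemma 7

Suppose first that $\lambda>1$. Each user's total noise $N_u$ is subgaussian with variance proxy $T$. For $s>0$, the average of the $m$ largest values of $-N_u$ is at most $s^{-1}\ln(m^{-1}\sum_ue^{-sN_u})$. Taking expectations and optimizing $s$ gives $R_T^{(m)}\le T+\sqrt{2T\ln(U/m)}$. This is at most $3L$, because $\ln(U/m)\le2J$ and $L\ge\lambda T+J/(2\lambda)\ge\max\{T,\sqrt{2TJ}\}$.

We may therefore assume that $\lambda\le1$ and $\sum_t\mathbb E\eta_t<\infty$.

**Step 1: The potentials.** Let $\varepsilon\le1/2$ be a small universal constant, chosen below. For $s>0$, put $k(s)=\max\{1,\min\{h,\lfloor1/s\rfloor\}\}$, and define

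$$
\theta(s)=\varepsilon(\lambda+g_{k(s)}),\qquad H(p)=\int_0^p\theta(s)\,ds,\qquad\alpha=\varepsilon(\lambda+g).
$$

The function $\theta$ is nondecreasing and $\alpha\le\theta\le1$. Since $\gamma_1\le4g$, we have $1/\alpha\le4L/\varepsilon$.

Let $P:\mathbb R\to(0,\infty)$ be the increasing bijection solving $P'=H(P)$ with $P(0)=1/U$. Put

$$
\varphi(z)=\int_{-\infty}^zP,\qquad \Phi(x)=\min_{y\in\mathbb R}\Big\{y+\sum_u\varphi(x_u-y)\Big\}.
$$

At the minimizing $y$, write $z_u=x_u-y$. The *weights* $p_u=P(z_u)$ sum to one and are ordered like $x$. By convexity of $\varphi$, they form a subgradient of $\Phi$ at $x$.

Since $P'\ge\alpha P$, we have $\varphi\le P/\alpha$, and $P(z)\le e^{\alpha z}/U$ for $z\le0$. Consequently,

$$
\Phi(0)\le\frac1\alpha,\qquad\text{and}\qquad \Phi(x)\le x_u+\frac{1+\ln2}\alpha\quad\text{whenever }p_u\ge\frac1{2U}.\tag{5}
$$

The functions $\ln\varphi'$ and $\ln\varphi''$ have derivatives $H(P)/P$ and $\theta(P)$, so both are 1-Lipschitz. With $p=P(z)$, it follows that

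$$
\varphi(z+\delta)-\varphi(z)\le p\delta+H(p)\delta^2e^{|\delta|},\qquad|\varphi(z+\delta)-\varphi(z)|\le p|\delta|e^{|\delta|}.\tag{6}
$$

Define $\varphi_0$ and $\Phi_0$ in the same way with $\theta\equiv\alpha$. They satisfy (5), and (6) with $\alpha p$ in place of $H(p)$. Since $\varphi_0(z)=e^{\alpha z}/(\alpha U)\ge z/U$, the value $\Phi_0(x)$ is at least the average of $x$.

Let $z_*$ solve $P(z_*)=1/m$. Then $\varphi(z)\ge(z-z_*)_+/m$, so $\Phi(x)+z_*$ is at least the average of any $m$ coordinates of $x$. Using $H(p)\ge(p/2)\theta(p/2)$,

$$
z_*=\int_{1/U}^{1/m}\frac{dp}{H(p)}\le2\int_{1/(2U)}^{1/(2m)}\frac{ds}{s\theta(s)}\le\frac{2\ln8}\alpha+\frac{2\ln2}\varepsilon\sum_j\frac1{\lambda+\gamma_j}\le\frac{CL}\varepsilon .
$$

Here we used $\theta\ge\alpha$ on $[1/(2U),1/k_1]$, and $\theta\ge\varepsilon(\lambda+\gamma_j)$ on $[1/k_j,2/k_j]$.

**Step 2: Absorbing the errors.** For $\rho\ge0$, let $x^\rho$ be the vector $x$ truncated from above at the level that removes total mass $\rho$. Let $p$ be the weights at $x^\rho$. They are largest on the truncated coordinates. The subgradient inequality therefore gives, for every vector $d\ge0$,

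$$
\Phi(x-d)\ge\Phi(x^\rho)+(\rho-\|d\|_1)\|p\|_\infty.\tag{7}
$$

The same holds for $\Phi_0$. Put $e_t=\sum_{s\le t}\eta_s$ and

$$
W_t=\Phi\big((-S_t)^{me_t}\big)+\Phi_0\big((S_t)^{2Ue_t}\big).
$$

By Step 1, $W_0\le2/\alpha$ and

$$
S_T^{(U)}-S_T^{(m)}\le W_T+z_*+3e_T.\tag{8}
$$

Let $W_t^-$ be defined like $W_t$, with $S_{t-1}$ in place of $S_t$. Let $p,p'$ be the weights in its two terms, with corresponding arguments $z_u,z'_u$. Applying (7) with $d$ equal to the mass removed at time $t-1$ gives

$$
W_t^-+\chi_t\le W_{t-1},\qquad\text{where }\chi_t=\eta_t\big(m\|p\|_\infty+2U\|p'\|_\infty\big).\tag{9}
$$

**Step 3: One round.** Put $\delta_u=\bar b_t-X_{u,t}$. Adding a constant to all coordinates of $S_t$ does not change $W_t$. By (7), truncation is the best way to remove a given mass. We may therefore bound $W_t$ by keeping the removed vectors and the minimizers $y$ from $W_t^-$. This gives $W_t\le W_t^-+Y_t$, where

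$$
Y_t=\sum_u[\varphi(z_u+\delta_u)-\varphi(z_u)]+\sum_u[\varphi_0(z'_u-\delta_u)-\varphi_0(z'_u)].
$$

Write $\mathbb E_t$ for expectation given $\mathcal F_t$. Given the assignment, each $\delta_u$ is a number in $[-1,1]$ plus 1-subgaussian noise. By (6) and Jensen's inequality, there is a universal $C_0$, independent of $\varepsilon$, with $\mathbb E_tY_t^4\le C_0$ and

$$
\mathbb E_tY_t\le\sum_u(p'_u-p_u)(b_{u,t}-\bar b_t)+C_0\Big(\sum_uH(p_u)+\alpha\Big).
$$

Let $n(s)$ and $n'(s)$ count the coordinates of $p$ and $p'$ that exceed $s$. These coordinates belong to the $n(s)$ poorest and the $n'(s)$ richest users, respectively. Both counts integrate to one over $s>0$. Put

$$
\Lambda=\int_0^\infty\big(\tilde G_{n(s)}+\tilde G_{U-n'(s)}\big)\,ds\ge0 .
$$

By (4),

$$
\sum_u(p_u-p'_u)(b_{u,t}-\bar b_t)=\int_0^{\|p\|_\infty}B_{n(s),t}\,ds+\int_0^{\|p'\|_\infty}B_{U-n'(s),t}\,ds\ge\frac\Lambda4-\eta_t-\chi_t .
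$$

Next, note that $n(s)\le1/s$. If $1\le n(s)\le h$, then $k(s)\ge n(s)$, so $n(s)g_{k(s)}\le\tilde G_{n(s)}$. If $n(s)>h$, then $g_{k(s)}=g$. Hence

$$
\sum_uH(p_u)=\int_0^\infty n(s)\theta(s)\,ds\le\alpha+\varepsilon\Lambda .
$$

Finally, suppose that $W_t^->4/\alpha$. Truncation only lowers coordinates, so by (5) no user has both $p_u\ge1/(2U)$ and $p'_u\ge1/(2U)$. Thus one of the counts $n,n'$ is at most $h$ throughout $[1/(2U),\infty)$. Its integral over that range is at least $1/2$. Since $\tilde G_k,\tilde G_{U-k}\ge kg/2$ for $k\le h$, we get $\Lambda\ge g/4$.

For $\varepsilon\le1/(8C_0)$, these bounds combine to give

$$
\mathbb E_tY_t\le\eta_t+\chi_t+2C_0\alpha-\frac g{32}\,\mathbb I\{W_t^->4/\alpha\}.\tag{10}
$$

**Step 4: Summing over rounds.** If $\lambda\ge g$, then $\alpha\le\lambda$, and (9) and (10) give

$$
\mathbb EW_T\le2/\alpha+2C_0\lambda T+\mathbb Ee_T .
$$

Now suppose that $\lambda<g$, so that $g\ge\alpha/(2\varepsilon)$. Define $F(w)=1/(\alpha(1-\alpha w))$ for $w\le0$, and $F(w)=w+1/\alpha$ for $w\ge0$. This function is convex and increasing, with $F'\le1$ and $F(w)\ge w$. It also satisfies $F''\le2\alpha F'$ almost everywhere and $F'(w+d)\le F'(w)(1+|d|)^2$. Therefore

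$$
F(w+d)\le F(w)+F'(w)\big[d+\alpha d^2(1+|d|)^2\big].
$$

Put $w_t=W_t-4/\alpha-\alpha(T-t)$ and $w_t^-=W_t^--4/\alpha-\alpha(T-t+1)$. Then $w_t\le w_t^-+Y_t+\alpha$. By (10) and the fourth-moment bound, there is a $C_1$ depending only on $C_0$ such that

$$
\mathbb E_tF(w_t)\le F(w_t^-)+F'(w_t^-)\Big[\eta_t+\chi_t+C_1\alpha-\frac\alpha{64\varepsilon}\mathbb I\{W_t^->4/\alpha\}\Big].
$$

Choose also $\varepsilon\le1/(64C_1)$. Convexity and (9) give $F(w_t^-)+F'(w_t^-)\chi_t\le F(w_{t-1})$. If $W_t^->4/\alpha$, the last two terms in the bracket have a nonpositive sum. Otherwise $w_t^-\le-\alpha(T-t+1)$. In both cases,

$$
\mathbb E_tF(w_t)\le F(w_{t-1})+\eta_t+\frac{C_1\alpha}{(1+\alpha^2(T-t+1))^2}.
$$

The last terms sum to at most $C_1/\alpha$, and $F(w_0)\le1/\alpha$. Hence $\mathbb EW_T\le(5+C_1)/\alpha+\mathbb Ee_T$.

For either range of $\lambda$, we have shown $\mathbb EW_T\le CL+\mathbb Ee_T$. Now (8) proves the lemma. ∎

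### A.2 Proof of Lemma 8

Fix $t$ and its window. For $s\in\mathbb R$, track $U+\sum_a(\cosh(sM_a)-1)$ as the window progresses. Only $U$ arms move in each round. Their values of $\cosh(sM_a)$ sum to at most the tracked quantity, and each grows in expectation by a factor at most $e^{s^2/2}$. The final expectation is therefore at most $Ue^{ns^2/2}$.

Averaging over $s\sim\mathcal N(0,1/(2n))$ gives $\mathbb Ee^{Z^2}\le\sqrt2$, where $Z\ge0$ is defined by

$$
e^{Z^2}=1+\frac1U\sum_a\big(e^{M_a^2/(4n)}-1\big).
$$

For $k\le U$, Jensen's inequality gives $\exp(n(E_k/k)^2/4)\le(U/k)e^{Z^2}$. Since $n\ge t/4$,

$$
48E_k/k\le A\big(\sqrt{\ln(U/k)}+Z\big)/\sqrt t,\qquad A=192 .
$$

For $k\le h$, put $k'=\max\{k,m\}$. We have $k+m\ge k'$, $g_k\ge g_{k'}\ge g$, and $\sqrt{\ln(U/k)}\le\sqrt{\ln(U/k')}+\sqrt{\ln(k'/k)}$. Hence

$$
\zeta_t\le\max_{m\le k\le h}\Big(A\sqrt{\tfrac{\ln(U/k)}t}-\frac{g_k}3\Big)_++\Big(\frac{AZ}{\sqrt t}-\frac g3\Big)_++\sup_{0<x\le1}x\Big(A\sqrt{\tfrac{\ln(1/x)}t}-\frac g3\Big)_+ .
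$$

The third term is at most $\mathbb E(AZ'/\sqrt t-g/3)_+$, where $\mathbb P(Z'\ge z)=e^{-z^2}$. By (3), the second and third terms have expected sum at most $CL$.

For $m\le k\le h$, let $j$ be the largest index with $k\le k_j$, or $j=1$ if there is none. Then $\ln(U/k)\le3j$ and $g_k\ge\gamma_j/4$. So the first term is at most

$$
\psi_t=\max_{j\le J}\big(A'\sqrt{j/t}-\gamma_j\big)_+,\qquad A'=12\sqrt3\,A .
$$

Since $\gamma_j$ is nondecreasing, for $y>0$ we have

$$
\#\{t:\psi_t>\lambda+y\}\le\max_j\frac{A'^2j}{(\gamma_j+\lambda+y)^2}\le\sum_j\frac{A'^2}{(\gamma_j+\lambda+y)^2}.
$$

Integrating over $y$ gives $\sum_{t\le T}\psi_t\le\lambda T+A'^2\sum_j(\lambda+\gamma_j)^{-1}\le CL$. ∎

### A.3 Proof of Lemma 9

Fix $t\ge2$ and take the previous epoch as the window. Its length $n$ exceeds $t/4$. Let $\bar r$ and $\bar q$ be the averages of $r_s$ and $q_s$ over it. The average of all rewards in the window is $\bar\mu-\bar r+\omega$, where $\omega=\sum_aM_a/(nU)$ satisfies $\mathbb E\omega^4\le C/t^2$.

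A veteran's average reward is within $2|M_a|/n$ of $\mu_a$. Its premium, before the positive part is taken, estimates $\mu_a-\bar\mu$. Over any set of at most $k$ veterans, these estimates have total absolute error at most

$$
d_k=2E_k+k(\bar r+|\omega|).
$$

Let $\Pi_k$ be the sum of the $k$ largest premiums in $A_t$. For $k\le f$, we have $B_{k,t}\ge\Pi_k-d_k$, since $\bar b_t\le\bar\mu$. For $k\ge f$, the random assignment gives

$$
B_{k,t}=B_{f,t}\,\frac{U-k}{U-f}.\tag{11}
$$

If $f<k\le h$, this ratio lies in $[1/2,1]$ and $\Pi_k=\Pi_f$. Hence $B_{k,t}\ge\Pi_k/2-d_k$ for all $k\le h$.

Call an arm *missing* if it is unselected or is not a veteran. Summing the premiums of the arms $i\le k$ that are not missing gives

$$
\Pi_k\ge G_k-d_k-\sum_{i\le k}(\mu_i-\bar\mu)_+\mathbb I\{i\text{ is missing}\}.
$$

The indicator is at most $\mathbb I\{i\notin A_t\}+(2/n)\sum_s\mathbb I\{i\notin A_s\}$, where $s$ ranges over the window. So the last sum is at most $k(q_t+2\bar q+g/4)$. Using $kg\le G_k$, we obtain for $k\le h$

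$$
B_{k,t}\ge\tfrac38G_k-3E_k-k(2\bar r+2|\omega|+q_t+\bar q).
$$

Since $3E_k\le G_k/16+\zeta_t(k+m)$, condition (4) holds for $k\le h$ with

$$
\eta_t=\zeta_t+2\bar r+q_t+\bar q+(2|\omega|-g/16)_+ .
$$

For $k>h$, (11) gives $B_{k,t}=B_{h,t}(U-k)/(U-h)$, so (4) follows from the case $k=h$.

Each epoch is twice as long as its predecessor. Thus $\sum_t\bar r\le2\sum_tr_t$, and likewise for $q$. Lemma 8 and (3) give $\sum_t\mathbb E\eta_t\le C(L+R_T^{(U)}+Q_T)$, and Lemma 7 applies. ∎

### A.4 Proof of Lemma 10

Let $\Xi_{a,n}$ be the sum of the first $n$ centred rewards of arm $a$. In round $t$, put $s=t/\kappa$ and

$$
D_i=\sup_{n\ge1}\Big(-\frac{\Xi_{i,n}}n-\beta(n,s)\Big)_+,\qquad D^*=\max_{k\le U}\frac1k\sum_{i\le k}D_i,
$$

$$
O_a=(\min\{I_a(t),1\}-\mu_a)_+,\qquad\bar O=\frac1U\sum_{a\in A_t}O_a .
$$

**Underestimates.** Apply the subgaussian maximal inequality on each range $2^j\le n<2^{j+1}$. For $x>0$, this gives

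$$
\mathbb P(D_i>x)\le\sum_{j\ge0}\exp\Big(-3\ln_+\frac s{2^{j+1}}-\frac{2^jx^2}4\Big)\le\sum_{j\ge0}\Big(\frac{2^{j+1}}s\Big)^3e^{-2^jx^2/4}\le\frac C{(sx^2)^3}.
$$

Thus $\mathbb ED_i^4\le C/s^2$. The $D_i$ are independent, so the centred average of the first $k$ has fourth moment at most $C/(k^2s^2)$. Summing over $k$ gives $\mathbb E(D^*)^4\le C\kappa^2/t^2$.

**Overestimates.** At the first play of arm $a$, we have $O_a\le1$. At its $(n+1)$-th play, we have $O_a\le|\Xi_{a,n}|/n+\beta(n,t/\kappa)$. Comparison with an integral gives $\sum_n\beta(n,s)\le C\sqrt s$.

**Comparing indices.** If $i\notin A_t$ and $a\in A_t$, then $I_i(t)\le I_a(t)$, so

$$
\mu_i-\mu_a\le D_i+O_a.\tag{12}
$$

Pair the unselected arms $i\le U$ with the selected arms $a>U$. Then $Ur_t$ is the sum of $\mu_i-\mu_a$ over the pairs. Averaging (12) over $a\in A_t$ also gives $\mu_i-\bar\mu\le D_i+\bar O$ for every $i\notin A_t$. Hence

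$$
r_t\le D^*+\bar O,\qquad q_t\le(D^*+\bar O-g/12)_+.\tag{13}
$$

**The case $\kappa=K/U$.** If $T<\kappa$, use $r_t,q_t\le1$. Otherwise, put $y=\sqrt{\kappa/T}\le1$. By (3), $\sum_t\mathbb ED^*\le C\sqrt{\kappa T}$ and

$$
\sum_t\mathbb E\bar O\le Ty+\frac1U\sum_a\Big(1+\sum_{n\le T}\Big[\mathbb E\Big(\frac{|\Xi_{a,n}|}n-y\Big)_++\beta(n,y^{-2})\Big]\Big)\le Ty+\frac{C\kappa}y .
$$

This is at most $C\sqrt{\kappa T}$, and (13) gives the claim.

**The case $\kappa=1$.** Every pair satisfies $\mu_i-\mu_a\ge\max\{\Delta_i,\Delta_a\}$. So (12) gives

$$
(\mu_i-\mu_a)/2\le(D_i-\Delta_i/4)_++(O_a-\Delta_a/4)_+ .
$$

By (3), the first term has expected sum at most $C/\Delta_i$ over all rounds. The second has expected sum at most $C\ln(eT)/\Delta_a$ over all plays of $a$, by (3) with $A^2=C\ln(eT)$. Therefore $R_T^{(U)}\le C\mathcal E_T$.

By (13) and (3),

$$
Q_T\le CL+\frac1U\,\mathbb E\sum_t\sum_{a\in A_t}(O_a-g/24)_+ .
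$$

For $a>U$, use $O_a\le\Delta_a+(O_a-\Delta_a/4)_+$. These arms contribute at most $R_T^{(U)}+C\mathcal E_T$.

For $a\le U$, let $\ell_a$ be the number of rounds up to $T$ in which $a$ is unselected. Its $(n+1)$-th play occurs at a time $t\le n+1+\ell_a\le3\max\{n,\ell_a\}$. Thus $\beta(n,t)\le4/\sqrt n+\beta(n,3\ell_a)$. By (3), the expected sum for this arm is at most $CL+C\,\mathbb E\sqrt{\ell_a}$. Finally,

$$
\sqrt{\ell_a}\le\ell_a\Delta_a+1/\Delta_a,\qquad\sum_{a\le U}\ell_a\Delta_a\le U\sum_tr_t .
$$

So these arms contribute at most $C(L+R_T^{(U)}+\mathcal E_T)$. ∎

## Appendix B: Proofs of Lower Bounds

### B.1 Proof of Lemma 11

Alongside the policy, we construct a martingale $p$ of probability vectors on the users. It does not affect the policy.

For the first $T-\sum_jn_j$ rounds, $p$ is uniform. We then draw $2k_1\le U$ users uniformly at random and make $p$ uniform on them.

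Stage $j$ starts with $p$ uniform on $2k_j$ users, whom we pair up. A pair $(u,u')$ has a share $x$, initially $1/2$, and weights $p_u=x/k_j$ and $p_{u'}=(1-x)/k_j$. The pair is *active* while $x\in[1/4,3/4]$. Let $\xi_u$ be the centred reward of $u$ in the current round. In each of the $n_j$ rounds of the stage, an active pair updates

$$
x\leftarrow x-\frac{\operatorname{sign}\xi_u-\mathbb E[\operatorname{sign}\xi_u\mid\text{arm of }u]}{16\sqrt{n_j}}.
$$

The increments have conditional mean zero and size at most $1/(8\sqrt{n_j})$, so $x$ stays in $[0,1]$. By Kolmogorov's inequality, a pair remains active throughout the stage with probability at least $3/4$.

At the end of the stage, the pair's whole weight goes to $u$ with probability $x$, and otherwise to $u'$. After stage $J$, the vector $p$ is uniform on $m$ users, so $S_T^{(m)}\le\langle p,S_T\rangle$.

The random draws between rounds do not change $\mathbb E\langle p,S\rangle$. Within a round, condition on the past and on the assignment, and let $p^+$ be the updated vector. The expected increase of $\langle p,S\rangle$ is

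$$
\sum_up_u\,\mu_{\text{arm of }u}+\mathbb E\langle p^+-p,\xi\rangle .
$$

Before the tournament, this is at most $\bar\mu$. In stage $j$, the first term is at most $\bar\mu+\gamma_j$, because the arms are distinct and every $p_u\le1/k_j$. Since $\xi_u$ and $\xi_{u'}$ are conditionally independent and centred, an active pair contributes $-\mathbb E|\xi_u|/(16k_j\sqrt{n_j})$ to the second term.

Summed over the $k_j$ pairs and $n_j$ rounds, the second terms have expectation at most $-\frac3{64}v\sqrt{n_j}$. Hence

$$
\mathbb ES_T^{(m)}\le T\bar\mu+\sum_j\big(n_j\gamma_j-v\sqrt{n_j}/32\big).\qquad∎
$$

### B.2 Proof of Lemma 12

Let $\Gamma(x)$ be the average of $x\in\mathbb R^U$ minus the average of its $m$ smallest coordinates. This function is sublinear, symmetric and unchanged by adding a constant. Also $R_T^{(m)}\ge\mathbb E\Gamma(S_T)$.

Under any policy, the users' centred rewards are i.i.d. standard Gaussians. For $1\le n\le T$, write $S_T=x+\sqrt n\,Z+d$. Here $x$ is $S_{T-n}$ plus the means assigned in round $T-n+1$, the vector $Z\sim\mathcal N(0,I_U)$ is independent of $x$, and $d\in[0,n-1]^U$.

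The map $x\mapsto\mathbb E\Gamma(x+\sqrt nZ)$ is convex and symmetric, so replacing $x$ by its coordinate average cannot increase it. Since $\Gamma(-d)\le n-1$,

$$
\mathbb E\Gamma(S_T)\ge\sigma\sqrt n-(n-1),\qquad\sigma=\mathbb E\Gamma(Z).
$$

Taking the minimum in each of $m$ disjoint groups of $2^J$ coordinates shows that $\sigma\ge c\sqrt J$. Choose $n=\min\{T,1+\lfloor\sigma^2/4\rfloor\}$. Then $n-1\le\sigma\sqrt n/2$, and so $R_T^{(m)}\ge(\sigma/2)\min\{\sqrt T,\sigma/2\}$. ∎

### B.3 Proof of Lemma 13

Put $\Delta=\frac14\sqrt{K/(UT)}\le\frac14$ and $\rho=U/K\le1/8$. Let each arm be *good* independently with probability $\rho$. Good arms have mean $\Delta$ and the others have mean zero. The number $N$ of good arms has mean $U$ and variance at most $U$. Hence

$$
\mathbb E\min\{N,U\}=U-\tfrac12\mathbb E|N-U|\ge U/2 .
$$

Let $n_a$ be the expected number of plays of arm $a$ given that it is not good. Then $\sum_an_a\le UT/(1-\rho)\le8UT/7$. Condition on the other means, apply the chain rule for KL divergence and Pinsker's inequality, and average using Jensen's inequality. This shows that the expected number of plays of $a$, given that it is good, is at most $n_a+T\Delta\sqrt{n_a}/2$.

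By Cauchy–Schwarz, the expected number of plays of good arms is at most

$$
\rho\Big(\frac{8UT}7+\frac{T\Delta}2\sqrt{\frac{8KUT}7}\Big)\le\frac{2UT}7 .
$$

The average of $R_T^{(U)}$ over these instances is therefore at least $(\frac12-\frac27)\Delta T=\frac3{56}\sqrt{TK/U}$. ∎
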